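# Tree-like Queries in OWL 2 QL: How Leaves, Treewidth and Depth Enter the Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bienvenu, Kikot and Podolskii determined which constant bounds on the number $\ell$ of leaves of a query, its treewidth $t$ and the depth $d$ of an OWL 2 QL ontology guarantee polynomial-size positive existential (PE) and nonrecursive Datalog (NDL) rewritings. We ask how these three numbers enter the exponent. We determine the worst-case exponents for constant-free rewritings, unconditionally and up to absolute constant factors, when the parameters are at most a small fixed power of the input size $n$. For depth 1 and $t\ge2$, the PE size is $n^{\Theta(\log t)}$, improving the known $n^{O(t)}$. The lower bound holds for planar queries, so among minor-closed classes, bounded treewidth is exactly what guarantees polynomial PE-rewritings at depth 1. For tree-shaped queries and $\delta=\min(d,\ell)\ge2$, the PE size is $n^{\Theta(\log n+\delta\log_\delta\ell)}$ and the NDL size is $n^{\Theta(\delta)}$. For $t,d\ge2$, the sizes are $n^{\Theta(dt\log n)}$ and $n^{\Theta(dt)}$.

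## I. Introduction

In ontology-based data access, a conjunctive query (CQ) $\mathbf q$ is answered over data together with the consequences of an ontology $\mathcal T$. For OWL 2 QL, the pair $(\mathbf q,\mathcal T)$ can be compiled into a *rewriting*, an ordinary database query that returns the same answers from the data alone [4]. Whether this is useful depends on the size of the rewriting as a function of $n=|\mathbf q|+|\mathcal T|$.

**Rewritings of Polynomial Size.** Positive existential (PE) and nonrecursive Datalog (NDL) rewritings can be exponentially large, even for tree-shaped CQs [5]. Kikot et al. [6] and Bienvenu, Kikot and Podolskii [1] identified restrictions that prevent this (see also [2]). Polynomial NDL-rewritings exist in three cases: depth 1, boundedly many leaves, and bounded treewidth together with bounded depth. Polynomial PE-rewritings exist for depth 1 and bounded treewidth $t$, where the construction of [1] has size $n^{O(t)}$. Already for linear CQs and depth 2, PE-rewritings may need size $n^{\Omega(\log n)}$ [1].

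**Dependence on the Parameters.** These results treat the depth $d$, the treewidth $t$ and the number of leaves $\ell$ as constants. It was later shown that answering tree-shaped queries is W[2]-hard in $d$ and W[1]-hard in $\ell$ [3]. This does not bound the size of rewritings, since a short rewriting may be hard to find or to evaluate. Three questions remain:

- What is the correct exponent, as a function of $d$, $t$ and $\ell$?
- Is bounded treewidth needed for polynomial PE-rewritings at depth 1, or would planarity suffice?
- Trees and graphs of bounded treewidth occupy the same region of the landscape in [1]. Are they equally expensive?

**Contributions.** The following theorem answers all three. By the *PE size* of a class we mean the maximum, over its pairs with $|\mathbf q|+|\mathcal T|\le n$, of the size of a smallest PE-rewriting. The *NDL size* is defined likewise.

**Theorem 1.** *There is $\gamma>0$ such that the following hold for all sufficiently large $n$, with absolute constants in $\Theta$.*

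*(a) Let $2\le t\le n$. For CQs of treewidth at most $t$ and ontologies of depth at most 1, the PE size is $n^{\Theta(\log t)}$. The lower bound holds for planar CQs.*

*(b) Let $2\le\ell\le n$, $2\le d\le\omega$ and $\delta=\min(d,\ell)\le n^\gamma$. For tree-shaped CQs with at most $\ell$ leaves and ontologies of depth at most $d$, the PE size is $n^{\Theta(\log n+\delta\log_\delta\ell)}$ and the NDL size is $n^{\Theta(\delta)}$.*

*(c) Let $2\le t,d\le n^\gamma$. For CQs of treewidth at most $t$ and ontologies of depth at most $d$, the PE size is $n^{\Theta(dt\log n)}$ and the NDL size is $n^{\Theta(dt)}$.*

| Queries | Depth | PE exponent | NDL exponent |
|---|---|---|---|
| treewidth $t\ge2$ | $1$ | $\log t$ | $1$ (by [6]) |
| trees, $\ell$ leaves | arbitrary | $\log n+\ell$ | $\ell$ |
| trees, $\ell$ leaves | $2\le d\le\ell$ | $\log n+d\log\ell/\log d$ | $d$ |
| all trees | $d\ge2$ | $d\log n/\log d$ | $d$ |
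| treewidth $t\ge2$ | $d\ge2$ | $dt\log n$ | $dt$ |

*Table I. Exponents of $n$, up to constant factors, in the ranges of Theorem 1.*

The upper bounds allow answer variables, and the lower bounds hold for Boolean CQs. Part (a) reduces the known exponent from $t$ to $\log t$. It also shows that the polynomial bound of [1] extends to no minor-closed class of unbounded treewidth (Corollary 17). By (b), logarithmically many leaves give a PE exponent of the same order as two leaves. By (b) and (c), the PE exponents for treewidth 1 and treewidth 2 differ by a factor of $\Theta(\log d)$, although the NDL exponents agree.

**Techniques and Earlier Work.** Describing matches by words follows [1], [3]. The NDL upper bounds are essentially from those papers, and the term $\log n$ in the lower bound of (b) is [1, Thm. 13]. Our main new rewriting (Theorem 8) guesses the words of many variables one letter at a time.

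The lower bounds use the rank method of Razborov [9], its link to Nullstellensatz degree [11], [12], and the lifting theorem of [13]. To these we add a planar hard instance, a tree-structured hard CNF, and an encoding of CNFs that controls query shape and depth together. The encoding develops the idea of [5], [3] that a branch of the canonical model can store an assignment. Without planarity, the lower bound in (a) could also be derived from the Fork game of Grigni and Sipser [14].

## II. Preliminaries

### A. Queries, Ontologies and Canonical Models

We use the setting of [1]. A *role* $\varrho$ is a binary predicate $P$ or its inverse $P^-$, and $P^-(x,y)$ means $P(y,x)$. A *basic concept* is a unary predicate or an expression $\exists\varrho$, read as $\exists y\,\varrho(x,y)$. An *ontology* is a finite set of inclusions ($\sqsubseteq$) and disjointness axioms between basic concepts or between roles. A *data instance* $\mathcal A$ is a finite set of ground facts.

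CQs contain no constants and are identified with their sets of atoms. The graph $G_{\mathbf q}$ joins two distinct variables if they occur in a common atom. Treewidth, planarity and leaves of $\mathbf q$ refer to this graph, and $\mathbf q$ is *tree-shaped* if it is acyclic.

A word $\varrho_1\dots\varrho_k$ of roles of $\mathcal T$ is *admissible* if $\mathcal T\models\exists\varrho_i^-\sqsubseteq\exists\varrho_{i+1}$ and $\mathcal T\not\models\varrho_i^-\sqsubseteq\varrho_{i+1}$ for all $i<k$. For consistent $(\mathcal T,\mathcal A)$, define a structure $\mathcal U$ as follows. Its elements are the expressions $aw$, where $a$ is a constant and $w$ is either the empty word $\varepsilon$ or an admissible word whose first letter $\varrho_1$ satisfies $\mathcal T,\mathcal A\models\exists\varrho_1(a)$. Its facts are:

- the entailed facts about constants;
- $A(aw\varrho)$, whenever $\mathcal T\models\exists\varrho^-\sqsubseteq A$;
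- $\varrho'(aw,aw\varrho)$, whenever $\mathcal T\models\varrho\sqsubseteq\varrho'$.

The *canonical model* is obtained by deleting the elements $a\varrho w$ for which $a$ has a $\varrho$-successor among the constants. The *depth* of $\mathcal T$ is the supremum of the word lengths in its canonical models.

Certain answers are the answers in the canonical model. The structure $\mathcal U$ contains that model and maps homomorphically into every model. Hence, if $\mathcal T$ has depth at most $d$, a tuple is a certain answer iff it has a match in $\mathcal U$ that uses only words of length at most $d$.

### B. Rewritings and Boolean Functions

A *rewriting* of $(\mathbf q,\mathcal T)$ is a constant-free query that returns the certain answers on every data instance. A PE-rewriting is built from atoms and equalities with $\wedge,\vee,\exists$. An NDL-rewriting is a nonrecursive Datalog program. Size is the number of symbols.

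Let $\mathbf q$ be Boolean. Consider data instances with a single constant $a$, in which some facts are fixed and the others are switched on or off by Boolean variables. We say that $(\mathbf q,\mathcal T)$ *computes* the function of these variables that tells whether $\mathbf q$ is entailed.

**Theorem 2** ([1, Thm. 6]). *If $(\mathbf q,\mathcal T)$ computes $f$, then a PE-rewriting of size $s$ yields a monotone formula of size $O(s)$ for $f$, and an NDL-rewriting of size $s$ yields a monotone circuit of size $O(s)$.*

A *network* is a digraph with a source and a sink. Its *reachability function* has a variable for each arc and tells whether the true arcs contain a path from source to sink. For a network with $r$ nodes, repeated squaring gives monotone circuits of size $r^{O(1)}$ and monotone formulas of size $r^{O(\log r)}$ [7].

## III. Upper Bounds on Rewriting Size

Fix $\mathbf q$ and an ontology $\mathcal T$ of depth at most $d$. Inconsistency is detected by a PE-query of polynomial size [1], so we only consider data consistent with $\mathcal T$.

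### A. Word Formulas

A match gives each variable $v$ a constant and a word $w_v$. In our rewritings, $v$ itself ranges over the constants, and the words are enumerated.

For a concept or role atom $\eta$, let $\eta^*$ be the disjunction of the basic concepts or roles that imply it under $\mathcal T$. Given an atom $\eta\in\mathbf q$ and words $w$ for its variables, we define a PE-formula $\eta[w]$ of size $O(n)$. It is false if a word is inadmissible or longer than $d$, or if an answer variable has a nonempty word. Otherwise it has a conjunct $(\exists\varrho)^*(v)$ for each variable $v$ of $\eta$ whose word begins with $\varrho$, and one further conjunct:

- $\eta^*$, if all the words are empty;
- *true*, if $\eta=A(v)$, the word $w_v$ ends in $\varrho$, and $\mathcal T\models\exists\varrho^-\sqsubseteq A$;
- $u=v$, if $\eta=\varrho'(u,v)$, $w_v=w_u\varrho$ and $\mathcal T\models\varrho\sqsubseteq\varrho'$;
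- *false*, in all other cases.

Thus $\eta[w]$ says that the elements $vw_v$ exist in $\mathcal U$ and satisfy $\eta$.

A *pinning* $\pi$ is a partial assignment of words to variables. For $\mathbf p\subseteq\mathbf q$, put
$$\Phi(\mathbf p,\pi)=\bigvee_w\ \bigwedge_{\eta\in\mathbf p}\eta[w],$$
where $w$ ranges over the assignments to the variables of $\mathbf p$ that agree with $\pi$. There are finitely many distinct disjuncts, even when $d=\omega$. If two pinnings conflict, $\Phi(\mathbf p,\pi\cup\pi')$ is false.

Quantifying the non-answer variables of $\Phi(\mathbf q,\emptyset)$ gives a rewriting. So any equivalent monotone formula over the $\eta[w]$ gives a PE-rewriting. Any equivalent monotone circuit gives an NDL-rewriting, with a predicate for each gate as in [1, Thm. 5]. The overhead is polynomial in both cases.

We use a standard separator lemma.

**Lemma 3.** *Let $r\ge2$, and let $\mu$ vertices of a graph of treewidth at most $k$ be marked. One can delete at most $(r-1)(k+1)$ vertices so that each remaining component has at most $\mu/r$ marked vertices. In a tree, $r-1$ vertices suffice.*

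*Proof.* Root a tree decomposition. Take a lowest node whose subtree covers more than $\mu/r$ marked vertices, delete its bag, and unmark the vertices covered by the subtree. This can be repeated at most $r-1$ times. For a tree, apply the procedure to the tree itself. ∎

**Proposition 4.** *If $\mathbf q$ has treewidth at most $t$, where $t,d\ge1$, then there are an NDL-rewriting of size $n^{O(dt)}$ and a PE-rewriting of size $n^{O(dt\log n)}$.*

*Proof.* A set of $t+1$ variables has $n^{O(dt)}$ pinnings. Dynamic programming over a tree decomposition, with a gate for each pinning of each bag, gives the circuit.

For the formula, apply Lemma 3 with $r=2$ to the graph on the unpinned variables. Take a disjunction over the pinnings of the deleted variables, check the fully pinned atoms, and treat the remaining components independently. The recursion has depth $O(\log n)$. ∎

### B. Ontologies of Depth 1

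At depth 1 we avoid enumerating the pinnings of a separator by passing to reachability.

**Lemma 5.** *For $2\le k\le r$, the reachability function of a network with at most $r$ nodes and treewidth at most $k$ has a monotone formula of size $r^{O(\log k)}$.*

*Proof.* Let $L=k^{O(\log k)}$ bound the number of leaves of a reachability formula on $k^2+1$ nodes. We show by induction on $h$ that $(\mu+1)(2L)^h$ leaves suffice if there are $\mu<k^h$ nodes besides the source and sink. For $h=0$ only one arc matters.

For $h>0$, Lemma 3 gives a set $X$ of at most $k^2+1$ nodes, including source and sink, whose removal leaves components of size at most $\mu/k$. Write the reachability formula for the complete digraph on $X$. Replace each arc $(x,x')$ by a disjunction of the original arc, if there is one, and of one formula for each component $C$. That formula, given by induction, expresses reachability from $x$ to $x'$ inside $C\cup\{x,x'\}$. The number of leaves is at most
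$$L\Bigl(1+\sum_C(|C|+1)(2L)^{h-1}\Bigr)\le(\mu+1)(2L)^h.$$
Finally, take $h=\lfloor\log_k r\rfloor+1$. ∎

**Theorem 6.** *If $\mathcal T$ has depth at most 1 and $\mathbf q$ has treewidth at most $t$, where $2\le t\le n$, then there is a PE-rewriting of size $n^{O(\log t)}$.*

*Proof.* As in [6], we use a 2-CNF. Let $\theta_v$ be the disjunction, over all roles $\varrho$, of $\bigwedge_{\eta\ni v}\eta[w]$, where $w_v=\varrho$ and the other words are empty. Adjacent variables cannot both have nonempty words. Hence $\Phi(\mathbf q,\emptyset)$ holds iff the following clauses, in unknowns $s_v$ meaning $w_v\ne\varepsilon$, are satisfiable:

- $\neg s_u\vee\neg s_v$, for each edge $uv$ of $G_{\mathbf q}$;
- $\neg s_v$, whenever $\theta_v$ is false;
- $\bigvee_{v\in\eta}s_v$, whenever $\eta^*$ is false.

A 2-CNF is unsatisfiable iff some $s_v$ and $\neg s_v$ reach each other in its implication digraph [8]. The digraph of all potential implications has at most $2n$ nodes. Its treewidth is at most $2t+1$, as we see by replacing each $v$ in a bag with $s_v$ and $\neg s_v$.

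By Lemma 5, $\neg\Phi(\mathbf q,\emptyset)$ is equivalent to a monotone formula of size $n^{O(\log t)}$ in the conditions $\neg\theta_v$ and $\neg\eta^*$. Negating it and applying De Morgan's laws gives a positive formula. ∎

### C. Tree-shaped Queries

Components can be rewritten separately, so we consider connected queries. We first show that the cost of leaves and the cost of long paths add in the exponent.

**Lemma 7.** *Let $\mathbf p\subseteq\mathbf q$ be a tree with at most $\ell\ge2$ leaves. For every depth and every $\pi$, the formula $\Phi(\mathbf p,\pi)$ is equivalent to a monotone circuit of size $n^{O(\ell)}$ and to a monotone formula of size $n^{O(\ell+\log n)}$.*

*Proof.* For $\mathbf r\subseteq\mathbf p$ and a set $Z$ of variables, let $\Omega(\mathbf r,Z)$ consist of the disjuncts of $\Phi(\mathbf r,\pi)$ in which a variable has the empty word iff it belongs to $Z$.

This formula has an equivalent of polynomial size. It factors into the atoms within $Z$ and one part for each component $I$ of $G_{\mathbf r}-Z$. In a disjunct of such a part that is not identically false, all words on $I$ begin with the same role $\varrho$. The disjunct consists of the equalities along the edges that meet $I$ and the formulas $(\exists\varrho)^*(v)$ for $v\in I$. It is therefore determined by $\varrho$.

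Next, let $\mathbf r$ be the subquery induced by a path, and require both ends to have empty words. Cut the path at all variables with empty words. This expresses the requirement as reachability in a network on the path's variables. The network has an arc from $u$ to each later $v$, labelled $\Omega(\mathbf r_{uv},\{u,v\})$, where $\mathbf r_{uv}$ is induced by the subpath from $u$ to $v$. So this *path formula* has circuits of size $n^{O(1)}$ and formulas of size $n^{O(\log n)}$.

The lemma is trivial if $\mathbf p$ has one variable. Otherwise, cut $G_{\mathbf p}$ at its vertices of degree other than 2 into at most $2\ell$ segments. For each segment, guess its first and last variable with an empty word, or guess that there is none. There are $n^{O(\ell)}$ guesses.

Let $Z$ be the set of guessed variables. Take the conjunction of the path formulas for the guessed subpaths of positive length and of $\Omega(\mathbf p_0,Z)$, where $\mathbf p_0$ consists of the remaining atoms. These parts share only variables of $Z$, to which they all give the empty word, so their assignments combine. Conversely, each assignment is covered by its correct guess. The disjunction over all guesses is thus equivalent to $\Phi(\mathbf p,\pi)$. ∎

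Pinning one variable costs a factor $n^{O(d)}$ and halves a tree. The next proof divides the tree by $d$ at a cost of the same form.

**Theorem 8.** *If $\mathbf q$ is tree-shaped with at most $\ell$ leaves and $2\le d\le\ell\le n$, then there is a PE-rewriting of size $n^{O(\log n+d\log_d\ell)}$.*

*Proof.* Call a vertex of degree at least 3 *branching*. Let $S(\beta)$ be the largest formula size needed for $\Phi(\mathbf p,\pi)$, over all pinnings and all connected $\mathbf p\subseteq\mathbf q$ with at most $\beta$ branching vertices. Lemma 7 gives $S(0)=n^{O(\log n)}$. Since $\mathbf q$ has fewer than $\ell$ branching vertices, it suffices to prove
$$S(\beta)\le n^{O(d)}\,S(\lfloor\beta/d\rfloor).\tag{1}$$

*Cutting the tree.* Let $\mathbf p$ have between 1 and $\beta$ branching vertices. Mark them and apply Lemma 3 with $r=d$. Add a root to the resulting set and close it under lowest common ancestors. This gives a set $X$ of at most $2d$ variables. Each component of $G_{\mathbf p}-X$ has at most $\beta/d$ marked vertices and at most two neighbours in $X$.

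For $Y\supseteq X$, a *$Y$-piece* is the subquery induced by a component of $G_{\mathbf p}-Y$ together with its neighbours, or by an edge within $Y$. Its variables in $Y$ are its *ends*. The pieces cover $\mathbf p$, share only ends, and have at most $\beta/d$ branching vertices each.

*Making the words comparable.* Consider a disjunct $w$ of $\Phi(\mathbf p,\pi)$ that is not identically false. Along an edge, the word gains a last letter, loses one, or stays empty. So a shortest word on any path is a prefix of all words on that path.

For each $X$-piece with two ends, choose a variable on the path between them, and let $Y$ consist of $X$ and the chosen variables. Then $|Y|\le4d$, and every $Y$-piece has one or two ends. If we always choose a variable with a shortest word, then

$(\ast)$ whenever a $Y$-piece has two ends, the word of one is a prefix of the word of the other.

We take a disjunction over all choices of $Y$ and all length functions $\lambda\colon Y\to\{0,\dots,d\}$. There are at most $n^{2d}(d+1)^{4d}=n^{O(d)}$ of them. Fix one.

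*Guessing the letters.* Let $H$ be the tree on $Y$ that joins the two ends of each two-ended piece. A *$j$-cluster* is a component of the subgraph of $H$ induced by $\{y:\lambda(y)\ge j\}$.

If the words on $Y$ have lengths $\lambda$ and satisfy $(\ast)$, then all words in a $j$-cluster have the same first $j$ letters. Conversely, choose a letter for each $j$-cluster, $1\le j\le d$, and give $y$ the letters of the clusters containing it. The resulting words have lengths $\lambda$ and satisfy $(\ast)$.

Assign each piece to one of its ends with the greatest $\lambda$. For a $j$-cluster $C$ and a word $s$ of length $j$, define
$$\Psi_j(C,s)=\bigwedge_{\mathbf r}\Phi(\mathbf r,\pi\cup\pi_{\mathbf r,s})\ \wedge\ \bigwedge_{C'}\ \bigvee_{\varrho}\Psi_{j+1}(C',s\varrho).$$
Here $\mathbf r$ ranges over the pieces assigned to variables $y\in C$ with $\lambda(y)=j$. The pinning $\pi_{\mathbf r,s}$ gives each end $y'$ of $\mathbf r$ the prefix of $s$ of length $\lambda(y')$. The index $C'$ ranges over the $(j+1)$-clusters inside $C$.

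By distributivity, $\Psi_0(Y,\varepsilon)$ is the disjunction, over all choices of letters for the clusters, of the conjunction of the corresponding piece formulas. Each such conjunction implies $\Phi(\mathbf p,\pi)$, because the pieces agree on their ends. By $(\ast)$, every disjunct of $\Phi(\mathbf p,\pi)$ that is not identically false is covered for some $Y$ and $\lambda$.

In $\Psi_0(Y,\varepsilon)$, each piece lies under at most $d$ nested disjunctions over roles. It therefore occurs at most $(2n)^d$ times. This proves (1). ∎

## IV. Lower Bounds on Rewriting Size

### A. Rank Certificates and Designs

This subsection collects known tools, with short proofs where we need a particular form.

Let $f$ be monotone. Take a family of inputs $\alpha_x$ accepted by $f$ and a family of inputs $\beta_y$ rejected by $f$. For a variable $e$, put
$$R_e=\{x:\alpha_x(e)=1\}\times\{y:\beta_y(e)=0\}.$$
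A *certificate of ratio $r$* consists of such families and a nonzero rational matrix $M[x,y]$ with $\operatorname{rank}M\ge r\cdot\operatorname{rank}(M|_{R_e})$ for all $e$. We write $f\circ f'$ for the function obtained by replacing the variables of $f$ with disjoint copies of $f'$.

**Lemma 9** (cf. [9], [10]). *If $f$ has a certificate of ratio $r$, then its monotone formulas have at least $r$ leaves. If also $f'$ has a certificate of ratio $r'$, then $f\circ f'$ has one of ratio $rr'$.*

*Proof.* Descend a formula for $f$ from its root. At a disjunction, split the rows according to an accepting child. At a conjunction, split the columns according to a rejecting child. This partitions $M$ into one rectangle per leaf, and the rectangle of a leaf $e$ lies in $R_e$. Subadditivity of rank gives the first claim.

For the second, use the accepted inputs $\alpha_x(e)\wedge\alpha'_{x'}(e')$, the rejected inputs $\beta_y(e)\vee\beta'_{y'}(e')$ and the matrix $M\otimes M'$. Its restriction to $R_{(e,e')}$ is $M|_{R_e}\otimes M'|_{R_{e'}}$. ∎

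Let $F$ be a CNF with variable set $V$. For a clause $C$, let $[C]\colon\{0,1\}^V\to\{0,1\}$ indicate that $C$ is false. A *design of degree $D$* is a linear functional $\mathcal L$ on the functions $\{0,1\}^V\to\mathbb Q$ such that $\mathcal L(1)=1$ and $\mathcal L(g\cdot[C])=0$ for all clauses $C$ and all polynomials $g$ of degree at most $D$. By linear algebra, a 3-CNF with no Nullstellensatz refutation of degree $D+3$ over $\mathbb Q$ has such a design.

**Theorem 10** (known). *The following unsatisfiable CNFs have the stated designs.*

*(i) The formula $z_1\wedge\bigwedge_{i<m}(\neg z_i\vee z_{i+1})\wedge\neg z_m$ has a design of degree $\Omega(\log m)$* [15].

*(ii) For all large $b$, a Tseitin formula of a cubic expander gives a 3-CNF $E_b$ with at most $b$ variables and at most $b$ clauses. It has a design of degree $\Omega(b)$* [16] *and requires resolution width $\Omega(b)$* [17].

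*(iii) For $s\ge1$ and large $L\ge s^2$, there is a single-sink DAG of in-degree at most 2 whose pebbling formula has a design of degree $\Omega(s\log L)$. The DAG has at most $L$ layers of at most $s$ nodes, and its arcs join consecutive layers.*

The *pebbling formula* says that each node is true if its predecessors are, and that the sink is false. Item (iii) combines two results. Road graphs of width $s$ and length $L$ have reversible pebbling price $\Omega(s\log(L/s))$ [18], and this price equals the Nullstellensatz degree of the pebbling formula [12].

**Lemma 11** (after [11], [12]). *Let $F$ have a design of degree $D$ and at most $m$ variables, where $m\ge3$. Let $N=m^2$, and let $U$ be a nonsingular $N\times N$ matrix of zeros and ones. For $x,y\in[N]^V$, put $z(x,y)=(U[x_v,y_v])_{v\in V}$. There is a nonzero matrix $M$ such that $\operatorname{rank}M\ge m^D\operatorname{rank}(M|_R)$ for every rectangle $R$ on which one fixed clause is falsified by all $z(x,y)$.*

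*Proof.* Write $\mathcal L(g)=\sum_z\mu(z)g(z)$. Let $\varphi$ be the multilinear polynomial with $\varphi(z)=(-1)^{|z|}\mu(z)$, and put $M[x,y]=\varphi(z(x,y))$. The monomial $\prod_{v\in S}z_v$ corresponds to a tensor product of $|S|$ copies of $U$ with all-one matrices, which has rank $N^{|S|}$.

By Möbius inversion, the coefficient of this monomial is $\pm\mathcal L\bigl(\prod_{v\notin S}(1-z_v)\bigr)$. For $S=V$ it is $\pm1$. Since at most $m^j$ sets $S$ omit exactly $j$ variables,
$$\operatorname{rank}M\ge N^{|V|}\Bigl(1-\sum_{j\ge1}m^{-j}\Bigr)\ge N^{|V|}/2.$$

On $R$, the variables of some clause $C$ have their falsifying values. Substitute these into $\varphi$. For $S$ disjoint from the variables of $C$, the coefficient becomes
$$\pm\mathcal L\Bigl([C]\prod_{v\notin S\cup\operatorname{vars}(C)}(1-z_v)\Bigr),$$
which vanishes if $|V\setminus S|\le D$. Hence $\operatorname{rank}(M|_R)\le N^{|V|}\sum_{j>D}m^{-j}\le N^{|V|}m^{-D}/2$. ∎

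For each clause $C$ and each $\tau\colon\operatorname{vars}(C)\to[N]$, take a Boolean variable $X_{C,\tau}$, and define
$$f_{F,N}=\bigvee_{x\in[N]^V}\ \bigwedge_{C\in F}X_{C,\,x|\operatorname{vars}(C)}.$$

**Theorem 12** ([12], [13]). *Let $F$ be unsatisfiable with at most $m$ variables, where $m\ge3$.*

*(i) If $F$ has a design of degree $D$, then monotone formulas for $f_{F,m^2}$ have size at least $m^D$.*

*(ii) If $F$ is a 3-CNF that requires resolution width $w$, then monotone circuits for $f_{F,m^c}$ have size $m^{\Omega(w)}$, where $c$ is an absolute constant.*

*Proof.* Part (ii) is the lifting theorem of [13], in its form for monotone CSP satisfiability.

For (i), let $U$ be the identity matrix. Let $\alpha_x$ make exactly the variables of the disjunct $x$ true. Let $\beta_y$ make $X_{C,\tau}$ true iff the values $U[\tau_v,y_v]$ satisfy $C$. Since $F$ is unsatisfiable, $\beta_y$ is rejected. The clause $C$ is false throughout the rectangle of $X_{C,\tau}$, so Lemmas 11 and 9 apply. ∎

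### B. Planar Queries and Ontologies of Depth 1

Turning the crossings of a network into nodes creates new paths. In the next construction this does no harm, because two straight segments cross at most once.

**Lemma 13.** *For all large $m$, there is a planar acyclic network $G_m$ of size $m^{O(1)}$, with source and sink on the outer face, whose reachability function has a certificate of ratio $m^{\Omega(\log m)}$.*

*Proof.* Let $N=m^2$. Take the points $(i,c)$ with $i\in[m]$ and $c\in[N]$, the source $(0,0)$ and the sink $(m+1,1)$. Draw a segment between any two of these points whose first coordinates differ by 1. Make each crossing a node, and direct all arcs from left to right.

For $x\in[N]^m$, let $\alpha_x$ consist of the arcs on the polygonal line through
$$(0,0),\ (1,x_1),\ \dots,\ (m,x_m),\ (m+1,1).$$
For $y\in[N]^m$, let $I_y$ be the set of nodes on or below the polygonal line through
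$$(0,0),\ (1,y_1),\ \dots,\ (m,y_m),\ (m+1,0).$$
Let $\beta_y$ consist of all arcs except those leaving $I_y$. The set $I_y$ contains the source but not the sink. So $\alpha_x$ is accepted and $\beta_y$ is rejected.

Let $e$ be an arc in the strip between $i$ and $i+1$, and let $(x,y)\in R_e$. On this strip, the height of the first line minus that of the second is an affine function. It is nonpositive at the tail of $e$ and positive at its head. It is therefore nonpositive at $i$ and positive at $i+1$.

Put $z_j=1$ iff $x_j\le y_j$. Then one clause of Theorem 10(i) is false throughout $R_e$. This clause is $z_1$ if $i=0$, it is $\neg z_m$ if $i=m$, and it is $\neg z_i\vee z_{i+1}$ otherwise. The matrix of $\le$ is nonsingular, so Lemma 11 applies. ∎

**Theorem 14.** *For large $n$ and $2\le t\le n$, planar CQs of treewidth at most $t$ with ontologies of depth at most 1 have PE size $n^{\Omega(\log t)}$.*

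*Proof.* Given a network with source $s_0$ and sink $s_1$, take the Boolean CQ
$$A(y_{s_0})\wedge B(y_{s_1})\wedge\bigwedge_{e=(u,v)}\bigl(S(y_u,z_e)\wedge X_e(z_e,y_v)\bigr).$$
The ontology consists of $B\sqsubseteq\exists R$ and $\exists R^-\sqsubseteq A$, together with $R\sqsubseteq P$ and $R\sqsubseteq P^-$ for every binary predicate $P$ of the query. It has depth 1.

Let the data contain $B(a)$, $S(a,a)$ and some facts $X_e(a,a)$. A universal model has the two elements $a$ and $aR$. They are joined in both directions by every such $P$, and $aR$ has no loop.

Given a match, let $I=\{v:y_v\mapsto aR\}$. Then $s_0\in I$ and $s_1\notin I$. If $e=(u,v)$ leaves $I$, then $z_e$ and $y_v$ are mapped to $a$, so $X_e(a,a)$ is in the data. Conversely, any set $I$ with these properties gives a match: send $z_e$ to $aR$ if neither end of $e$ is in $I$, and to $a$ otherwise.

Thus the query is entailed iff the true arcs contain a cut between source and sink. This is the dual of the reachability function, and it has the same monotone formula size.

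We apply the construction to $G_m^h$, where $G_m^1=G_m$ and $G_m^{h+1}$ is obtained from $G_m$ by replacing each arc with a copy of $G_m^h$. These networks are planar. The node sets of the copies of $G_m$ form a tree decomposition. The query graph is a subdivision of $G_m^h$, so it is planar and has treewidth less than the number of nodes of $G_m$. By Lemmas 9 and 13 and Theorem 2, its PE-rewritings have size $m^{\Omega(h\log m)}$.

Choose $m$ maximal such that $G_m$ has at most $\min(t,\sqrt n)$ nodes and arcs. Choose $h$ maximal such that the query and ontology have total size at most $n$. Then $\log m=\Omega(\log t)$ and $h\log m=\Omega(\log n)$, which gives the bound whenever $t$ exceeds an absolute constant. For smaller $t$, a conjunction of $\Omega(n)$ distinct unary atoms already needs size $n^{\Omega(1)}$. ∎

### C. From CNFs to Queries and Ontologies

A *layout* of a CNF $F$ is a simple graph $K$ with a set $V_i$ of variables, called a *bag*, at each vertex $i$. The variables of each clause must lie in one bag, and the bags containing any given variable must form a connected subgraph.

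Define a multigraph $K^+$ by replacing each edge $ii'$ with one parallel edge for every variable of $V_i\cap V_{i'}$. For each clause, also attach a pendant vertex with an empty bag to a vertex whose bag contains the clause's variables.

**Lemma 15.** *Let $F$ have at most five variables per clause and a layout $K$ with bags of size at most $3k$, where $k\ge1$. Then $f_{F,N}$ is computed by a Boolean CQ whose graph is a subdivision of $K^+$ and an ontology of depth at most $k+1$. Their size is bounded by a fixed polynomial in $|V|+|K|+k+N$.*

*Proof.* *Storing assignments.* Split each bag $V_i$ of $K^+$ into $k$ groups of at most three variables, allowing empty groups. Take a role $R_{i,j,\sigma}$ for each assignment $\sigma$ of values in $[N]$ to the $j$th group. The ontology contains all axioms of the forms
$$B\sqsubseteq\exists R_{i,1,\sigma},\qquad \exists R_{i,j,\sigma}^-\sqsubseteq\exists R_{i,j+1,\sigma'}\quad(j<k),$$
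$$\exists R_{i,k,\sigma}^-\sqsubseteq A_i,\qquad \exists R_{i,k,\sigma}^-\sqsubseteq\exists W.$$
We treat the variables $X_{C,\tau}$ as unary predicates, and include every $\exists R_{i,k,\sigma}^-$, as well as $\exists W^-$, in each of them.

The data consists of $B(a)$ and some facts $X_{C,\tau}(a)$. The axioms generate a tree rooted at $a$, with one branch for each $i$ and each assignment $V_i\to[N]$. Call the element at level $k$ of such a branch an *$i$-state*. The $i$-states are exactly the elements satisfying $A_i$, and each has one $W$-child.

*The query.* Take an atom $A_i(y_i)$ for each vertex of $K^+$. Orient the edges, with pendant edges pointing to their pendant vertices. Replace an edge from $i$ to $i'$ by a path from $y_i$ to $y_{i'}$ made of consecutive *blocks*. An edge for a shared variable $v$ has one block for each $\tau\colon\{v\}\to[N]$. An edge for a clause $C$ has one block for each $\tau\colon\operatorname{vars}(C)\to[N]$.

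The block for $\tau$ is
$$P_1(u_0,u_1)\wedge\dots\wedge P_{2k}(u_{2k-1},u_{2k}),$$
with predicates used in no other block. On the edge for $C$, it also contains $X_{C,\tau}(u_k)$. For each block we add the following role inclusions:

- $W\sqsubseteq P_r$ and $W^-\sqsubseteq P_r$, for all $r$;
- $R_{i,j,\sigma}^-\sqsubseteq P_{k+1-j}$, whenever $\sigma$ agrees with $\tau$ on their common variables;
- $R_{i',j,\sigma}\sqsubseteq P_{k+j}$, under the same condition.

The tree above, closed under these inclusions, is a universal model. In an admissible word, only the roles $R_{i,j,\sigma}$ can be followed by another letter, and their indices $j$ increase. So the depth is at most $k+1$. The size is polynomial.

*Matching one block.* Suppose that $u_0$ is mapped to a state. The atom $P_1$ leads either to its $W$-child or to its parent.

In the first case, the block alternates between the state and its $W$-child, since no later predicate of the block leads from a state to its parent. It ends where it began, and we say that it *waits*. Waiting is always possible, as both elements satisfy all the $X_{C,\tau}$.

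In the second case, the block must climb to $a$ in $k$ steps and then descend for $k$ steps, since no $W$-edge meets a level smaller than $k$. We say that it *crosses*. A crossing leads from an $i$-state that agrees with $\tau$ to an $i'$-state that agrees with $\tau$. On a clause edge it also requires $X_{C,\tau}(a)$. These conditions are sufficient as well.

*Matching the query.* The path from $y_i$ to $y_{i'}$ starts at an $i$-state and ends at an $i'$-state, where $i\ne i'$. Its blocks can cross only from $i$-states, so exactly one crosses and the others wait.

A path for a shared variable $v$ can therefore be matched iff its two states give $v$ the same value. A path for $C$ can be matched iff $X_{C,\tau}(a)$ holds for the values $\tau$ stored in its first state. Since the bags containing a variable are connected, the states of a match define a single $x\in[N]^V$. Hence a match exists iff $f_{F,N}=1$. ∎

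### D. A Hard CNF with a Tree Layout

For $K^+$ to be a tree, adjacent bags may share only one variable. The next lemma shows that design degrees still add up along such a tree.

Let $C_1,\dots,C_{b'}$ be the clauses of $E_b$, where $2\le b'\le b$. Consider the tree of words $u$ over $[b']$ of length less than $h$. Give each node $u$ a copy $z^u$ of the variables of $E_b$ and a *flag* $a_u$. The CNF $E_{b,h}$ consists of the unit clause $a_\varepsilon$ and the clauses
$$\neg a_u\vee C_j(z^u)\vee a_{uj}$$
for all nodes $u$ and all $j$. When $|u|=h-1$, the literal $a_{uj}$ is omitted, and we call the clause *final*.

This CNF is unsatisfiable. Starting at the root, follow a falsified $C_j$ at each node. Each flag on the way is forced to be true, and a final clause is then violated.

**Lemma 16.** *If $E_b$ has a design of degree $D$, then $E_{b,h}$ has a design of degree $\lfloor hD/3\rfloor$.*

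*Proof.* Let $\mathcal L_0$ be the given design. To define $\mathcal L(g)$, eliminate the flags from $g$ by the substitutions
$$a_\varepsilon=1,\qquad a_{uj}=a_u\cdot[C_j](z^u),$$
and apply the tensor product of one copy of $\mathcal L_0$ for each node. Then $\mathcal L(1)=1$, and the indicators of all non-final clauses become zero.

The indicator of a final clause becomes $\prod_{r<h}[C_{j_r}](z^{u_r})$, where $u_0,\dots,u_{h-1}$ is a branch and $u_{r+1}=u_rj_r$. Multiply it by a monomial $g$ of degree at most $hD/3$. After substitution, the product has one factor for each node, depending only on that node's copy. Its value under $\mathcal L$ is the product of the values of these factors under $\mathcal L_0$.

Consider the factor at $u_r$. Further copies of $[C_{j_r}]$ do not change it, since this function is idempotent. Any other contribution comes from a variable of $z^{u_r}$, or from a flag whose path from the root leaves the branch at $u_r$. Each such contribution has degree at most 3.

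Each variable of $g$ contributes in this way to at most one node of the branch. So at some $u_r$, the factor is $[C_{j_r}]$ times a polynomial of degree at most $D$. The functional $\mathcal L_0$ vanishes on it. ∎

### E. Succinctness Results

*Proof of Theorem 1.* Part (a) is Theorems 6 and 14. The upper bounds in (c) are Proposition 4. In (b), use Lemma 7 if $d\ge\ell$. If $d<\ell$, use Theorem 8 for PE and Proposition 4 for NDL.

For the remaining lower bounds, put $m=\lfloor n^{8\gamma}\rfloor$. Choose $\gamma$ so small that Lemma 15 produces pairs of size at most $n$ whenever $|V|,|K|,k\le m$ and $N\le m^{\max(2,c)}$. By Theorems 2 and 12, a CNF with such a layout and a design of degree $D$ gives PE size $n^{\Omega(D)}$. A 3-CNF of resolution width $w$ gives NDL size $n^{\Omega(w)}$. A claimed bound with a bounded exponent follows from a conjunction of unary atoms, so in the NDL cases we may assume that $b$ is large.

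*Part (b), NDL.* Put $E_b$, with $b=\delta-1$, in a single bag, and take $k=b$. The query is a subdivided star with at most $b\le\ell$ leaves. The depth is at most $\delta$, and the resolution width is $\Omega(\delta)$.

*Part (b), PE.* The bound $n^{\Omega(\log n)}$ holds for two leaves and depth 2 [1, Thm. 13]. This settles the case of bounded $\delta$, and for large $\delta$ it remains to prove $n^{\Omega(\delta\log_\delta\ell)}$. We may assume $\ell\le n^\gamma$, since reducing $\ell$ to $\lfloor n^\gamma\rfloor$ changes $\log\ell$ by at most a constant factor.

Take $E_{b,h}$ with $b=\lfloor\delta/2\rfloor$ and $h=\lfloor\log_b(\ell/2)\rfloor\ge1$. Lay it out on its own tree, with the bag of $u$ containing $z^u$, $a_u$ and the flags of the children of $u$. Bags have at most $3b$ variables, so the depth is at most $b+1\le d$.

Adjacent bags share one variable, so $K^+$ is a tree. Its leaves correspond to the clauses, of which there are at most $2b^h\le\ell$. There are at most $2\ell\le m$ variables. Lemma 16 gives a design of degree $\Omega(bh)=\Omega(\delta\log_\delta\ell)$.

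*Part (c), NDL.* Let $k=d-1$ and $b=kt$. Divide the clauses of $E_b$ into $t$ groups of at most $k$. Let the bags be the variable sets of the groups, and let $K$ be complete.

In general, a subdivision of $K^+$ has treewidth at most the maximum of 2 and the treewidth of $K$. Here this is at most $t$. The resolution width is $\Omega(dt)$.

*Part (c), PE.* Let $k=d-1$, $r=\lfloor t/2\rfloor$, $s=kr$ and $L=\lceil n^{4\gamma}\rceil\ge s^2$. Take the pebbling formula of Theorem 10(iii), which has at most $sL\le m$ variables.

Divide each layer into at most $r$ groups of at most $k$ nodes. The bag of a group contains its nodes and their predecessors, so it has size at most $3k$. Join groups in equal or consecutive layers. This is a layout of treewidth at most $2r-1$, so the query has treewidth at most $t$. The design has degree $\Omega(s\log L)=\Omega(dt\log n)$. ∎

**Corollary 17.** *Let $\mathcal G$ be a minor-closed class of graphs. CQs with graphs in $\mathcal G$ and ontologies of depth at most 1 have polynomial-size PE-rewritings iff $\mathcal G$ has bounded treewidth. Otherwise their PE size is $n^{\Theta(\log n)}$.*

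*Proof.* A minor-closed class of unbounded treewidth contains all planar graphs [19]. Apply Theorem 1(a), with constant $t$ in the bounded case and with $t=n$ otherwise. ∎

Fixing a parameter $k$ and letting $n$ grow in Theorem 1 gives an unconditional counterpart, for rewriting size, of the parameterised hardness results in [3].

**Corollary 18.** *There is no bound $g(k)\cdot n^{O(1)}$, for any function $g$, on any of the following:*

- *the NDL size for tree-shaped CQs with at most $k$ leaves and depth at most $k$;*
- *the NDL size for treewidth at most $k$ and depth at most 2;*
- *the PE size for treewidth at most $k$ and depth at most 1.*

## V. Conclusion

Within the ranges of Theorem 1, we have determined the order of the exponent of PE- and NDL-rewritings as a function of leaves, treewidth and depth. The difference between trees and treewidth 2 has a simple cause. A single path passes through a common prefix of the words at its ends, so the remaining letters can be guessed separately. Parallel paths can compare many letters of two words, and the saving disappears.

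We have not determined the constant factors in the exponents, or the behaviour in (b) and (c) for parameters beyond the stated ranges. Our lower bounds rely on monotonicity and do not apply to first-order rewritings with negation, whose size is tied in [1] to open problems of circuit complexity.
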